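# EXPANSIONS OF EVERY ORDER AND AN EXACT NORMAL PIVOT FOR THE VARIATIONAL ESTIMATOR OF SMOOTH GIBBS FIELDS

Claude

*Autonomous unpublished manuscript*

Almeida and Gidas proved that their *variational estimator* (VE) is asymptotically normal under an ergodic Gibbs distribution of finite range. For identifiable families of smooth summable potentials with polynomially growing derivatives, we replace this limit by an expansion of arbitrary order in total variation. The expansion is uniform over compact sets of interior parameters and over all Gibbs distributions obeying a given superstability bound. The true distribution need not be mixing, ergodic or stationary. The data are complete, and if the range is infinite the configuration outside the window must be known. For every $k$, a polynomial correction computed from the data brings the studentized VE within $O(N^{-(k+1)/2})$ of the normal law, where $N$ is the size of the window. For a scalar parameter of interest, we construct a statistic close to the studentized VE that is exactly normal, conditionally on an event of overwhelming probability. This yields a Cramér-type tail estimate. An example shows that the original, unstudentized convergence can be arbitrarily slow.

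*Key words and phrases.* Gibbs distributions, variational estimators, score matching, Edgeworth expansions, conditional inference, phase transitions.

## 1. Introduction

In image analysis and spatial statistics, the parameters of a Gibbs distribution are usually estimated from one realization in a window $\Lambda\subset\mathbb Z^d$ with $N$ sites. One does not know whether the true parameter lies at a phase transition. Statements about the accuracy of an estimator should therefore not depend on the decay of correlations.

For continuous spins, Almeida and Gidas [2] introduced the variational estimator $\hat\theta$, which solves a linear system. It is now also known as the score matching estimator [14]. Their main result [2, Theorem 3.2] is that

$$\sqrt N(\hat\theta-\theta)\to \mathcal N(0,\Sigma)\tag{1.1}$$

in distribution, if the range is finite and the true Gibbs distribution is ergodic. The related literature is of three kinds:

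(a) Central limit theorems for conditionally centered fields avoid mixing conditions [13, 16]. Comets and Janžura [7] removed stationarity by studentizing. Infinite range is treated in [6] for point processes, and in [8] for bounded statistics on general networks. These theorems give no error terms.

(b) Edgeworth expansions for dependent sequences and fields [11, 15] require rapid mixing and a conditional Cramér condition.

(c) Expansions based on integration by parts are known for martingales and Wiener functionals, around mixed normal limits [19, 23] and, to arbitrary order, around normal limits [22].

To our knowledge, no higher order theory has been available for estimators of Gibbs fields without a mixing hypothesis.

In this paper we give such a theory for the VE, under the conditions of smoothness, identifiability and regularity in Section 2A. Let $Z$ be the studentized VE of $\theta$, or of some of its components. Theorem 3.2 expands the laws of $\sqrt N(\hat\theta-\theta)$ and of $Z$ to every order. It also provides polynomials $p_r$, whose coefficients are functions of observable spatial averages $M$, such that for every $k$

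$$d_{TV}\Big(Z+\sum_{r=1}^kN^{-r/2}p_r(Z,M),\ \mathcal N(0,I)\Big)\le C_kN^{-(k+1)/2}.\tag{1.2}$$

Critical points, coexisting phases and nonstationary states are all covered. For a scalar parameter of interest, Theorem 3.3 gives a correction that is exactly normal, conditionally on its being defined. Both results rest on Theorem 3.1, which derives nondegeneracy of the variance from identifiability. By contrast, no rate at all can be attached to (1.1) (Theorem 4.1).

The mechanism is easiest to see with one parameter. For a density proportional to $e^{-\theta U}$ on $\mathbb R^N$, the VE is $\hat\theta=\Delta U/|\nabla U|^2$. Put $\mathcal D=-N|\nabla U|^{-2}\nabla U\cdot\nabla$. Integration by parts gives

$$N\,E[(\hat\theta-\theta)f]=E[\mathcal Df+cf],\tag{1.3}$$

where $c$ is a function of spatial averages that does not involve $\theta$. The operator $\mathcal D$ maps functions of spatial averages to functions of the same kind. A displacement along $\mathcal D$ that changes $\sqrt N\hat\theta$ by one unit therefore changes each average by only $O(N^{-1/2})$. The averages may thus be treated as constants in the expansion, however widely they vary between realizations.

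Our conditions hold for the polynomial models of [2],

$$H=\tfrac12\sum_{i,j}J(i-j)x_ix_j+\sum_i p(x_i),\tag{1.4}$$

when $p$ has even degree at least four and positive leading coefficient, $|J|$ has a summable radially decreasing majorant, and the linear parametrization is not redundant. For general potentials we need derivatives of all orders, whereas [2] needs two. We do not treat incomplete data.

Several tools are borrowed. Iteration of Stein's equation goes back to Barbour [3]; see also [9]. Polynomial correction of pivots is classical [1], and the moment bound in Lemma 3.2(a) follows the argument of [5]. The vector field $\mathcal D$ in (1.3) is the one in Rugh's formula for the temperature [21]. Disintegration along orbits is used for simulation in [18, 20]. We combine it with the classical device of holding the sufficient statistics of nuisance parameters fixed. Exact tests of simple hypotheses can also be obtained by simulation [4]; our construction uses no randomization.

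Section 2 introduces the models and the statistics. The main theorems are stated and proved in Section 3. Section 4 gives the example of slow convergence.

## 2. The variational estimator and associated statistics

### A. *Regular Gibbs distributions*

The spins $x_i$, $i\in\mathbb Z^d$, take values in a Euclidean space. We write the formulas for real spins. For vector spins, each site index on a spin or a derivative carries a component index that is summed with it. Put $\partial_i=\partial/\partial x_i$ and $\langle s\rangle=(1+s^2)^{1/2}$.

Fix $m$ translation invariant potentials $\{\Phi_V^{(\alpha)}\}$, where $V$ runs over the finite subsets of $\mathbb Z^d$ and $\Phi_V^{(\alpha)}$ depends only on $x(V)$. Set

$$U^{(\alpha)}=\sum_{V\cap\Lambda\ne\varnothing}\Phi^{(\alpha)}_V,\qquad H=\theta\cdot U,\qquad W_i^{(\alpha)}=\sum_{V\ni i}\partial_i\Phi_V^{(\alpha)}.\tag{2.1}$$

Thus $\partial_iH=\theta\cdot W_i$ for $i\in\Lambda$. A probability measure $P$ is *regular*, with constants $\gamma_0,C_0>0$, if

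$$E\exp\Big(\gamma_0\sum_{i\in V}x_i^2\Big)\le C_0^{|V|}\quad\text{for all finite }V.\tag{2.2}$$

Let $\mathcal G_\Lambda(\theta)$ be the set of such $P$ under which $x(\Lambda)$, given $x(\Lambda^c)$, has density proportional to $e^{-H}$. It contains every Gibbs distribution with parameter $\theta$ that satisfies (2.2). We assume the following.

**(A1)** The potentials are $C^\infty$. There are translation invariant numbers $a_V\geq 0$, with $\sum_{V\ni0}|V|^ra_V<\infty$ for all $r$, such that each partial derivative of $\Phi_V^{(\alpha)}$ of order $r\ge0$ is bounded by $C_ra_V\max_{l\in V}\langle x_l\rangle^{C_r}$, for some constants $C_r$.

**(A2)** If $\lambda\in\mathbb R^m$ and $\lambda\cdot W_0$ vanishes at every bounded configuration, then $\lambda=0$.

**(A3)** The parameter space $\Theta\subset\mathbb R^m$ is open, and each $\theta\in\Theta$ admits a stationary Gibbs distribution that is regular with some constants.

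In (A1), $|V|$ is the cardinality, so for pair interactions only summability is required. Condition (A2) follows from the identifiability condition (3.3′) of [2]. Condition (A3) holds for an open set of superstable regular potentials. Indeed, for such potentials tempered stationary Gibbs distributions exist, and their marginal densities are at most $\exp[-\sum_{i\in V}(\gamma x_i^2-\delta)]$ for some $\gamma>0$ and $\delta$ ([17]; see [2, (2.8)]). This implies (2.2).

### B. *The estimator and its studentization*

The VE is $\hat\theta=T^{-1}b$, where

$$T_{\alpha\beta}=\frac1N\sum_{i\in\Lambda}W_i^{(\alpha)}W_i^{(\beta)},\qquad b_\alpha=\frac1N\sum_{i\in\Lambda}\partial_iW_i^{(\alpha)}.$$

Let $D_\alpha=\sum_{i\in\Lambda}W_i^{(\alpha)}\partial_i$, and define

$$\Gamma(\theta)_{\alpha\beta}=\big((D_\alpha T)\theta-D_\alpha b\big)_\beta,\qquad \hat B=\tfrac12\big(\Gamma(\hat\theta)+\Gamma(\hat\theta)^t\big),\qquad\hat\Sigma=T^{-1}\hat BT^{-1}.$$

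Differentiating $T\hat\theta=b$ gives

$$D_\alpha\hat\theta_\beta=-\big(\Gamma(\hat\theta)T^{-1}\big)_{\alpha\beta}.\tag{2.3}$$

The parameter of interest is $L\theta$, where $L$ is a fixed $m_0\times m$ matrix of rank $m_0$. Put

$$\hat\Sigma_L=L\hat\Sigma L^t,\qquad Z=\sqrt N\,\hat\Sigma_L^{-1/2}L(\hat\theta-\theta).\tag{2.4}$$

Statistics are set equal to zero where they are undefined.

Let $M$ be the list of all quantities $D_{\alpha_1}\cdots D_{\alpha_r}\tau$, where $r\ge0$ and $\tau$ is one of the $T_{\alpha\beta}$, $\alpha\le\beta$, or one of the $b_\alpha$. We call $r$ the order of the entry, and write $M'$ for the entries of order at most one. For finite range, each entry takes $O(N)$ operations and uses the same data as the VE. For infinite range, $x(\Lambda^c)$ is a known boundary condition, as in [2, (2.24)].

Let $\mu$ and $\mu'$ be free variables corresponding to $M$ and $M'$. By the chain rule, $D_\alpha$ acts as a vector field on functions of finitely many coordinates of $\mu$. Let $\mathcal O$ be the open set of $\mu'$ for which $T$ and $\hat B$ are positive definite. Let $\mathcal A$ be the algebra of polynomials in $z\in\mathbb R^{m_0}$ and in the coordinates of $\mu$ of order at least two, with coefficients in $C^\infty(\mathcal O)$. Each $D_\alpha$ preserves $\mathcal A$.

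### C. *A flow for a scalar parameter*

Suppose that $m_0=1$. Write $\hat\psi=L\hat\theta$, $\sigma^2=\hat\Sigma_L$ and $\omega=LT^{-1}$. Fix $x(\Lambda^c)$, and on the set $\{T>0\}\subset\mathbb R^\Lambda$ define

$$\mathcal D=-\sum_\alpha\omega_\alpha D_\alpha,\qquad c=-\sum_\alpha D_\alpha\omega_\alpha,\qquad\tilde\psi=\hat\psi-c/N.$$

The definitions and (2.3) give

$$\mathcal DU^{(\alpha)}=-NL_\alpha,\qquad\operatorname{div}\mathcal D=-N\tilde\psi,\qquad\mathcal D\hat\psi=\sigma^2.\tag{2.5}$$

Let $\mathcal U=\{T>0,\ \mathcal D\tilde\psi>0\}$. For $x\in\mathcal U$, let $x^t$, $t\in I_x$, be the maximal integral curve of $\mathcal D$ in $\mathcal U$ with $x^0=x$. For a candidate value $\psi$ of $L\theta$, put

$$w_x(t)=\exp\Big(-N\int_0^t(\tilde\psi(x^s)-\psi)\,ds\Big),\qquad R(x)=\frac{\int_{I_x\cap(-\infty,0)}w_x}{\int_{I_x}w_x},\qquad Z^*(\psi)=\Psi^{-1}(R(x)),\tag{2.6}$$

where $\Psi$ is the standard normal distribution function. Since $\log w_x$ is strictly concave, $w_x$ is integrable on at least one side of $0$. Hence $R$ is well defined in $[0,1]$, with the obvious convention when the other side diverges. Raising $\psi$ multiplies $w_x$ by an increasing exponential, so $Z^*(\psi)$ is nonincreasing in $\psi$. We also write $Z(\psi)=\sqrt N(\hat\psi-\psi)/\sigma$.

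## 3. Expansion and exact normality results

### 3.1. *Preliminaries and main results*

Fix a compact set $\Theta_0\subset\Theta$, the constants in (2.2), and a van Hove sequence of windows. Thus $N\to\infty$ and $|\Lambda\setminus(\Lambda+j)|/N\to0$ for each $j$. All estimates are uniform in $\Lambda$, in $\theta\in\Theta_0$ and in $P\in\mathcal G_\Lambda(\theta)$. An event is *rare* if its probability is at most $C\exp(-N^\eta)$ for some $C,\eta>0$. We write $\varepsilon=N^{-1/2}$, and $\varphi$ for the standard normal density.

**THEOREM 3.1 (Existence and nondegeneracy).** *Assume* (A1)–(A3). *There is a compact set $\mathcal K\subset\mathcal O$ such that the complement of $\mathcal E=\{M'\in\mathcal K\}$ is rare. For each $a>0$, the event $|\hat\theta-\theta|>N^{a-1/2}$ is rare.*

**THEOREM 3.2 (Expansions of every order).** *Assume* (A1)–(A3). *There are $q_r^*,q_r\in\mathcal A$ and $p_r\in\mathcal A^{m_0}$, depending only on $m$ and $L$, with $q_0^*=q_0=1$, such that for every $k\ge0$, uniformly over Borel sets $A\subset\mathbb R^{m_0}$,*

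$$P\big(\sqrt NL(\hat\theta-\theta)\in A\big)=\sum_{r=0}^k\varepsilon^rE\Big[1_{\mathcal E}\int_{\hat\Sigma_L^{-1/2}A}q^*_r(z,M)\varphi(z)\,dz\Big]+O(\varepsilon^{k+1}),\tag{3.1}$$

$$P(Z\in A)=\sum_{r=0}^k\varepsilon^r\int_AE[1_{\mathcal E}\,q_r(z,M)]\,\varphi(z)\,dz+O(\varepsilon^{k+1}),\tag{3.2}$$

$$P\Big(Z+\sum_{r=1}^k\varepsilon^rp_r(Z,M)\in A\Big)=\int_A\varphi(z)\,dz+O(\varepsilon^{k+1}).\tag{3.3}$$

REMARK 3.2.1. The statistic in (3.3) depends on $\theta$ only through $L\theta$. It gives confidence regions with coverage error of any prescribed polynomial order, in the presence of nuisance parameters. No partition function is needed.

REMARK 3.2.2. The proof gives a recursion for the polynomials. For $m_0=1$, with $\kappa_3=\sigma^{-3}\mathcal D\sigma^2$,

$$q_1=\frac c\sigma z-\frac{\kappa_3}6z^3,\qquad p_1=\frac{\kappa_3}6(z^2+2)-\frac c\sigma.\tag{3.4}$$

A correction is needed to pass the order $N^{-1/2}$. For example, if $U=\frac12\sum x_i^2$, then $Z$ has the law of $(N-\chi_N^2)/\sqrt{2N}$.

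**THEOREM 3.3 (Exact normality).** *Assume* (A1)–(A3) *and $m_0=1$.*

(a) *For every finite window, the law of $Z^*(L\theta)$ given $x\in\mathcal U$ is exactly $\mathcal N(0,1)$, whenever $P(\mathcal U)>0$.*

(b) *Outside a rare event, $x\in\mathcal U$ and*

$$|Z^*(\psi)-Z(\psi)|\le C\varepsilon\,(1+Z(\psi)^2)\quad\text{for all }\psi\text{ with }|Z(\psi)|\le N^{1/10}.\tag{3.5}$$

(c) *There is $\eta>0$ such that, uniformly for $0\le z\le N^\eta$,*

$$\frac{P(\pm Z>z)}{1-\Psi(z)}=1+O\big(\varepsilon(1+z^3)\big).$$

REMARK 3.3.1. Take the interval $\{\psi:|Z^*(\psi)|\le\Psi^{-1}(1-\alpha/2)\}$ on $\mathcal U$, and the whole line elsewhere. Its coverage is $1-\alpha P(\mathcal U)$. This is at least $1-\alpha$ in every window, and exceeds it by at most $C\exp(-N^\eta)$.

### 3.2. *Proof of Theorem* 3.1

The proof uses four lemmas. We first describe the functions to which they apply.

A field $f=(f_i)_{i\in\mathbb Z^d}$, smooth in any finite set of spins and possibly depending on $\Lambda$ and $\theta$, is *tame* if for each $r\ge0$

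$$|\partial_{j_1}\cdots\partial_{j_r}f_i(x)|\le\sum_l w(j_1-i,\dots,j_r-i,l-i)\langle x_l\rangle^q,\tag{3.6}$$

with $q$ and a summable $w\ge0$ that do not depend on $\Lambda$ or $\theta$. We use countably many such bounds, and work on the set of configurations where all their right sides converge. This set contains the bounded configurations and is stable under changes of finitely many spins. It has probability one whenever the spins have uniformly bounded moments of each order.

By (A1), $W^{(\alpha)}$ is tame, with $w(j_1,\dots,j_r,l)=C\sum_{V\ni0,j_1,\dots,j_r,l}a_V$. Tameness is preserved by sums, products, shifts, multiplication by indicators of sets of sites, and composition with smooth functions having bounded derivatives. If $u$ and $f$ are tame, so are the fields

$$\partial_if_i,\qquad\sum_j\partial_if_j,\qquad D_uf_i,\quad\text{where }D_u=\sum_{j\in\Lambda}u_j\partial_j.$$

These facts follow from the product and chain rules, Fubini's theorem, and $\langle s\rangle^q\langle t\rangle^q\le\langle s\rangle^{2q}+\langle t\rangle^{2q}$. In particular, each entry of $M$ is a *tame average*, that is, of the form $N^{-1}\sum_{i\in\Lambda}f_i$ with $f$ tame.

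A random variable $X$ is *moderate* if $\|X\|_p\le Cp^C$ for all $p\ge1$. By (2.2), tame averages are moderate. Sums and products of moderate variables are moderate. Markov's inequality, with $p$ a small power of $N$, shows that $\{|X|>N^a\}$ is rare for every $a>0$.

For tame $u$ and $v$, put

$$\delta(u)=\sum_{i\in\Lambda}(u_i\partial_iH-\partial_iu_i),\qquad Q(u,v)=N^{-1}D_u\delta(v).$$

Then $Q(u,v)$ is a tame average, $\delta(W^{(\alpha)})=N(T\theta-b)_\alpha$, and $Q(W^{(\alpha)},W^{(\beta)})=\Gamma(\theta)_{\alpha\beta}$. If $f$ is $C^1$ in $x(\Lambda)$, and $f$ and its gradient have all moments, then

$$E[\delta(u)f]=E[D_uf].\tag{3.7}$$

Indeed, for almost every value of the other spins, $x_i\mapsto u_ife^{-H}$ and its derivative are integrable on $\mathbb R$. The derivative therefore has integral zero.

**LEMMA 3.1.** *For each $q$ there is $K_q$ with the following property. Let $a,s>0$ be fixed, and let $s_l\in[0,s]$ be deterministic weights with $\sum_ls_l\le aN$ for large $N$. Then the event $\sum_ls_l\langle x_l\rangle^q>K_qaN$ is rare. In particular, each tame average is bounded by a constant outside a rare event.*

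PROOF. By (2.2), $E\prod_{l\in V}\langle x_l\rangle^q\le K^{|V|}$ for some $K$. Put $y_l=\min(\langle x_l\rangle^q,1/(\varepsilon s))$. Then $e^{\varepsilon s_ly_l}\le1+2\varepsilon s_l\langle x_l\rangle^q$. Expanding the product over $l$ gives

$$E\exp\Big(\varepsilon\sum s_ly_l\Big)\le\prod(1+2\varepsilon Ks_l)\le e^{2Ka\sqrt N}.$$

So $\sum s_ly_l>3KaN$ is rare. The remainder $\sum s_l(\langle x_l\rangle^q-y_l)$ is at most $\varepsilon s\sum s_l\langle x_l\rangle^{2q}$, which is $\sqrt N$ times a moderate variable. Take $K_q=4K$. □

The next lemma shows that the form $Q$ is nearly symmetric and nearly nonnegative.

**LEMMA 3.2.** *For tame $u$ and $v$, the following are moderate:*

(a) $\varepsilon\delta(u)$;

(b) $\varepsilon^{-1}(Q(u,v)-Q(v,u))$;

(c) $\varepsilon^{-1/2}Q(u,u)_-$, *where $Q_-=\max(-Q,0)$.*

PROOF. Write $X=\varepsilon\delta(u)$ and $Q=Q(u,u)$. By (3.7), $EX^{2p}=(2p-1)E[X^{2p-2}Q]$. Hölder's inequality gives $\|X\|_{2p}^2\le(2p-1)\|Q\|_p$, which proves (a).

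Direct differentiation gives $D_u\delta(v)-D_v\delta(u)=\delta(D_uv-D_vu)$. Thus (b) follows from (a).

For (c), apply (3.7) to $f=XQ_-^p$ with $p\ge2$:

$$0\le E[X^2Q_-^p]=-EQ_-^{p+1}-\varepsilon pE[XQ_-^{p-1}D_uQ].$$

By Hölder's inequality, $\|Q_-\|_{p+1}^2\le\varepsilon p\|XD_uQ\|_{(p+1)/2}$, and $XD_uQ$ is moderate. □

For $\lambda\in\mathbb R^m$ and $\theta\in\Theta$, define the tame fields

$$u_i=\lambda\cdot W_i,\qquad Y_i=u_i\,\theta\cdot W_i-\partial_iu_i,\qquad g_j=\sum_{i\in\mathbb Z^d}\partial_jY_i.\tag{3.8}$$

They are translation covariant. Each is a series of smooth functions of finitely many spins, and (3.6) holds with absolute values inside the series. For $f=u$ or $f=g$, the mean value theorem applied termwise gives

$$|f_0(x)-f_0(\xi)|\le\sum_{j,l}w(j,l)|x_j-\xi_j|\big(\langle x_l\rangle^q+\langle\xi_l\rangle^q\big).\tag{3.9}$$

**LEMMA 3.3.** *Let $f$ be a fixed translation covariant tame field that satisfies* (3.9) *with summable $w$. Suppose that $f_0(\xi)\ne0$ for some bounded $\xi$. Then $N^{-1}\sum_{i\in\Lambda}f_i^2<\kappa$ is rare for some $\kappa>0$.*

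PROOF. We construct a vector field whose divergence forces patterns resembling $\xi$ to occur often. For a cube $\Delta$ centered at $0$, put

$$r(x)=\sum_{j\in\Delta}(x_j-\xi_j)^2,\qquad h(x)=\sum_{l\notin\Delta}w_1(l)\langle x_l\rangle^{q_1}.$$

Here $w_1(l)=\sum_j(w(j,l)+w(l,j))$, and $q_1\ge q+1$ is large enough to serve as the exponent in the bound (3.6) for $W$ itself. Separating the terms of (3.9) with $j,l\in\Delta$, we get

$$|f_0(x)-f_0(\xi)|\le C(\sqrt r+h)\quad\text{when }r\le1,$$

with $C$ independent of $\Delta$. So there are $a>0$ and $\eta\in(0,1)$, independent of $\Delta$, such that

$$|f_0(x)|\ge a\quad\text{if }r<\eta^2\text{ and }h<\eta.\tag{3.10}$$

Fix $\Delta$ so large that $K_{q_1}\sum_{l\notin\Delta}w_1(l)<\eta/8$. Add to $w_1$ small positive multiples of the weights that bound $W_j$, $j\in\Delta$, keeping this inequality. Then (3.10) remains true, and these $W_j$ are bounded wherever $r$ and $h$ are bounded.

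By Lemma 3.1 there is $r_0>1$ such that, outside a rare event, the translates of $h$ and $r$ have averages over $\Lambda$ at most $\eta/8$ and $r_0/8$. For large $N$, at least $N/4$ sites $i$ then satisfy $i+\Delta\subset\Lambda$ and have translated values $h\le\eta/2$ and $r\le r_0/2$.

Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to one on $[0,\eta/2]$ and to zero on $[\eta,\infty)$. For $s>0$, let $\rho(r)=\exp(-s/(r_0-r))$ if $r<r_0$, and $\rho(r)=0$ otherwise. Put $v_j=(x_j-\xi_j)\rho(r)\zeta(h)$ for $j\in\Delta$. Since $h$ does not depend on $x(\Delta)$,

$$\sum_{j\in\Delta}(v_j\,\theta\cdot W_j-\partial_jv_j)\ge\rho\zeta\Big(-C_1+\frac{2sr}{r_0^2}\Big),$$

with $C_1$ independent of $s$. Choose $s$ with $2s\eta^2/r_0^2\ge C_1+1$. By (3.10), the right side is at least $\rho\zeta-(C_1+1)a^{-2}f_0^2$.

Sum the translates of this inequality over all $i$ with $i+\Delta\subset\Lambda$. The left sides add up to $\delta(\tilde v)$ for a tame field $\tilde v$. Hence, outside a rare event,

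$$\frac{C_1+1}{a^2N}\sum_{i\in\Lambda}f_i^2\ge\frac{\rho(r_0/2)}4-\frac{\delta(\tilde v)}N.$$

Lemma 3.2(a) completes the proof. □

**LEMMA 3.4.** *If $\lambda\ne0$ and $\theta\in\Theta$, then $g_0(\xi)\ne0$ for some bounded $\xi$.*

PROOF. Choose $s\ne0$ with $\theta+s\lambda\in\Theta$. By (A3), there are independent configurations $X$ and $X'$ with regular stationary Gibbs laws for $\theta$ and $\theta+s\lambda$. Integration by parts at site $0$ gives

$$EY_0(X)=0,\qquad EY_0(X')=-s\,Eu_0(X')^2.$$

The last expression is nonzero, by (A2) and Lemma 3.3 applied to the law of $X'$.

Put $X_{(t)}=(1-t)X+tX'$. By termwise differentiation and joint stationarity,

$$\frac d{dt}EY_0(X_{(t)})=\sum_jE[\partial_jY_0(X_{(t)})(X'_j-X_j)]=E[g_0(X_{(t)})(X_0'-X_0)].$$

Suppose that $g_0$ vanished on bounded configurations. Applying (3.9) to $X_{(t)}$ and its truncations to large cubes, we would get $g_0(X_{(t)})=0$ almost surely. Then $EY_0(X)=EY_0(X')$, a contradiction. □

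PROOF OF THEOREM 3.1. For each fixed $(\lambda,\theta)$ with $|\lambda|=1$ and $\theta\in\Theta_0$, Lemma 3.3 applies to $u$ by (A2), and to $g$ by Lemma 3.4. Its conclusion is uniform in the true parameter. The averages of $u_i^2$ and $g_i^2$ are polynomials in $(\lambda,\theta)$ whose coefficients are tame averages. Outside a rare event they therefore have a fixed Lipschitz constant. A finite covering gives $\kappa>0$ such that, outside a rare event,

$$T\ge\kappa I,\qquad N^{-1}\sum_{j\in\Lambda}g_j^2\ge\kappa\quad\text{for all such }(\lambda,\theta).\tag{3.11}$$

Since $T(\hat\theta-\theta)=-\delta(W)/N$, Lemma 3.2(a) gives the bound on $|\hat\theta-\theta|$.

Now let $\theta$ be the true parameter, and fix $\lambda$. We have

$$Q(g,u)=\frac1N\sum_{j\in\Lambda}g_j^2-\frac1N\sum_{j\in\Lambda}\sum_{i\notin\Lambda}g_j\partial_jY_i.$$

By (3.6), the double sum is bounded by $\sum_ls_l\langle x_l\rangle^q$, where $s_l=\sum_{j\in\Lambda,i\notin\Lambda}w(i-j,l-j)$ for a summable $w$. These weights are bounded, and their sum is $o(N)$ by the van Hove property. By Lemma 3.1, outside a rare event, $Q(g,u)\ge\kappa/2$ and $Q(g,g)\le K$ for a constant $K$.

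Apply Lemma 3.2(b) to $u$ and $g$, and Lemma 3.2(c) to $u-sg$ with $s=\kappa/(2K)$. Outside a rare event,

$$\lambda^t\Gamma(\theta)\lambda=Q(u,u)\ge2sQ(g,u)-s^2Q(g,g)-N^{-1/8}\ge\frac{\kappa^2}{8K}.$$

Another finite covering gives a positive lower bound for all unit vectors $\lambda$ at once. Since $M'$ is bounded outside a rare event, there we also have $\Gamma(\hat\theta)-\Gamma(\theta)=O(N^{-1/4})$. Hence $\hat B\ge\kappa'I$ for some $\kappa'>0$. Take $\mathcal K=\{|\mu'|\le K',\ T\ge\kappa I,\ \hat B\ge\kappa'I\}$ with $K'$ large. □

### 3.3. *Proof of Theorem* 3.2

Fix $\chi\in C_c^\infty(\mathcal O)$, with $0\le\chi\le1$ and $\chi=1$ near $\mathcal K$. Let $\mathcal T$ be the class of smooth functions $f(z,\mu)$ of finitely many variables that vanish for $\mu'\notin\operatorname{supp}\chi$ and whose derivatives of all orders grow at most polynomially. Inside expectations, such functions are evaluated at $(Z,M)$. In this subsection $\partial_\alpha$ and $\nabla$ refer to $z$.

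Put $G=\hat\Sigma_L^{-1/2}LT^{-1}$. Then $Z=-\varepsilon G\,\delta(W)$, so $Z\,1\{M'\in\operatorname{supp}\chi\}$ is moderate.

**LEMMA 3.5.** *There are a matrix $J$ with $J+J^t=2I$ and first-order differential operators $\mathcal B_\alpha$ in $(z,\mu)$, all with coefficients in $\mathcal A$, such that for $f\in\mathcal T$*

$$E[Z_\alpha f]=E\Big[\sum_\beta J_{\alpha\beta}\partial_\beta f+\varepsilon\mathcal B_\alpha f\Big].\tag{3.12}$$

PROOF. By (3.7), the left side equals $-\varepsilon\sum_\gamma E\,D_\gamma\{G_{\alpha\gamma}f(Z,M)\}$. By (2.3),

$$D_\gamma Z_\beta=-\sqrt N\big(\Gamma(\hat\theta)G^t\big)_{\gamma\beta}+\big((D_\gamma\hat\Sigma_L^{-1/2})\hat\Sigma_L^{1/2}Z\big)_\beta.$$

So (3.12) holds with $J=G\Gamma(\hat\theta)G^t$ and

$$\mathcal B_\alpha f=-\sum_\gamma\Big\{D_\gamma(G_{\alpha\gamma}f)+G_{\alpha\gamma}\big((D_\gamma\hat\Sigma_L^{-1/2})\hat\Sigma_L^{1/2}z\big)\cdot\nabla f\Big\},$$

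where $D_\gamma$ now acts on $\mu$ only. Finally, $G\hat BG^t=I$. □

Define

$$\mathcal P_sf(z,\mu)=\int f(sz+\sqrt{1-s^2}\,y,\mu)\varphi(y)\,dy,\qquad\bar f=\mathcal P_0f,\qquad\mathcal I=\int_0^1\mathcal P_s\,ds.$$

The operator $\mathcal I$ preserves $\mathcal T$ and $\mathcal A$, commutes with derivatives in $\mu$, and is symmetric in $L^2(\varphi)$. Differentiating $\mathcal P_sf$ in $s$ gives Stein's equation

$$(z-\nabla)\cdot\mathcal I\nabla f=f-\bar f.\tag{3.13}$$

Let $\mathcal R=\sum_\alpha\mathcal B_\alpha\mathcal I\partial_\alpha$. It maps $\mathcal T$ into itself.

**LEMMA 3.6.** *There are differential operators $\mathcal Q_r$ in $\mu$ alone, with coefficients in $\mathcal A$ and with $\mathcal Q_0$ the identity, such that for $f\in\mathcal T$ and $k\ge0$*

$$Ef=\sum_{r=0}^k\varepsilon^rE\,\overline{\mathcal Q_rf}+\varepsilon^{k+1}E\,\mathcal R^{k+1}f.$$

PROOF. Apply (3.12) to $\mathcal I\partial_\alpha f$ and sum over $\alpha$. The matrix $\partial_\beta\mathcal I\partial_\alpha f$ is symmetric, so $J$ may be replaced by $I$. By (3.13),

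$$Ef=E\bar f+\varepsilon E\,\mathcal Rf.$$

After iteration, it remains to write $\overline{\mathcal R^rf}$ as $\overline{\mathcal Q_rf}$. Suppose this is done for $r$. Then $\overline{\mathcal R^{r+1}f}=\overline{\mathcal Q_r\mathcal Rf}$ is a finite sum of terms $\overline{a\,\partial_z^\rho\partial_\mu^\tau\mathcal I\partial_\alpha f}$, with $a\in\mathcal A$ and multi-indices $\rho,\tau$. By Gaussian integration by parts and the symmetry of $\mathcal I$, such a term equals $\overline{a'\partial_\mu^\tau f}$, where

$$a'=(z_\alpha-\partial_\alpha)\,\mathcal I\,(z-\nabla)^\rho a\in\mathcal A.$$

This defines $\mathcal Q_{r+1}$. □

All three assertions of the theorem will follow from one proposition.

**PROPOSITION 3.1.** *Let $S$ be $I$ or $\hat\Sigma_L^{1/2}$. Let $p_1,\dots,p_k\in\mathcal A^{m_0}$ be arbitrary, let $p_r=0$ for $r>k$, and put $F=S(z+\sum_r\varepsilon^rp_r)$. There are $\pi_r\in\mathcal A$, with $\pi_0=1$, such that the law of $F(Z,M)$ is within $O(\varepsilon^{k+1})$ of $\nu_k$ in total variation, where*

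$$\nu_n(A)=\sum_{r=0}^n\varepsilon^rE\Big[1_{\mathcal E}\int1_A(Sz)\,\pi_r(z,M)\varphi(z)\,dz\Big].$$

*Moreover, $\pi_r=(z-\nabla)\cdot p_r+\pi_r^0$ for $r\geq1$, where $\pi_r^0$ depends only on $m$, $L$, the choice of $S$, and $p_1,\dots,p_{r-1}$.*

PROOF. *Step 1: expansion of the characteristic function.* Fix $n\ge k$. Taylor's formula in $\varepsilon$ gives

$$\chi e^{\mathbf it\cdot F}=\sum_{j=0}^n\varepsilon^j\chi h_je^{\mathbf it\cdot Sz}+\varepsilon^{n+1}e_n,$$

where $e_n$ is polynomially bounded in $(t,z,\mu)$, uniformly in $\varepsilon\le1$. Each $h_j$ is a polynomial in $\mathbf it$ with coefficients in $\mathcal A$. We have $h_0=1$, and $h_j-\mathbf it\cdot Sp_j$ involves only $p_1,\dots,p_{j-1}$.

Apply Lemma 3.6 to the $j$th term, to order $n-j$. The operator $\mathcal R$ preserves the property that all derivatives in $(z,\mu)$ are polynomially bounded in $(t,z,\mu)$. So all remainders have expectation $O(\varepsilon^{n+1}(1+|t|)^{C_n})$. By Theorem 3.1 and the Cauchy–Schwarz inequality, we may insert $1_{\mathcal E}$ in the main terms at the same cost. The factor $\chi$ can then be deleted.

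Now $\mathcal Q_r(h_je^{\mathbf it\cdot Sz})$ is $e^{\mathbf it\cdot Sz}$ times a polynomial in $\mathbf it$ with coefficients in $\mathcal A$. Since $\mathbf it\,e^{\mathbf it\cdot Sz}=S^{-1}\nabla e^{\mathbf it\cdot Sz}$, Gaussian integration by parts removes all powers of $t$. Thus

$$\sum_{j=0}^r\overline{\mathcal Q_{r-j}(h_je^{\mathbf it\cdot Sz})}=\overline{\pi_re^{\mathbf it\cdot Sz}}$$

for some $\pi_r\in\mathcal A$. The function $p_r$ enters only through the term $p_r\cdot\nabla e^{\mathbf it\cdot Sz}$, which contributes $(z-\nabla)\cdot p_r$ to $\pi_r$. We have shown that

$$\big|E[\chi e^{\mathbf it\cdot F}]-\hat\nu_n(t)\big|\le C\varepsilon^{n+1}(1+|t|)^{C_n}.\tag{3.14}$$

*Step 2: large frequencies.* Let $\mathcal V_\alpha$ be the vector field obtained by dropping the zero-order term from the operator on the right of (3.12). The matrix $J_\varepsilon=(\mathcal V_\alpha F_\beta)$ satisfies $|J_\varepsilon-JS|\le\varepsilon\rho(z,\mu)$ on $\operatorname{supp}\chi$, for a fixed polynomial $\rho\ge1$. Since $J+J^t=2I$, the matrix $JS$ has a bounded inverse there.

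Put $\chi_\varepsilon=\chi\cdot\chi_0(\varepsilon\rho)$, where $\chi_0$ is a smooth cutoff with values in $[0,1]$ that equals one near $0$. If its support is small enough, $J_\varepsilon^{-1}$ is uniformly bounded on $\operatorname{supp}\chi_\varepsilon$. The event $\chi_\varepsilon(Z,M)\ne1$ is rare, so (3.14) also holds with $\chi_\varepsilon$ in place of $\chi$.

Let $g$ be smooth and supported in $\operatorname{supp}\chi_\varepsilon$, with all derivatives polynomially bounded uniformly in $\varepsilon$. Apply (3.12) to $g\,(J_\varepsilon^{-1})_{\beta\alpha}e^{\mathbf it\cdot F}$ and sum over $\alpha$. The terms in which $\mathcal V_\alpha$ falls on the exponential add up to $\mathbf it_\beta ge^{\mathbf it\cdot F}$. Hence

$$\mathbf it_\beta E[ge^{\mathbf it\cdot F}]=E[g'e^{\mathbf it\cdot F}],$$

where $g'$ has the same properties as $g$ and does not depend on $t$. Iterating from $g=\chi_\varepsilon$, we obtain for every $p$

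$$\big|E[\chi_\varepsilon e^{\mathbf it\cdot F}]\big|\le C_p(1+|t|)^{-p}.\tag{3.15}$$

The function $\hat\nu_n$ obeys the same bound, because $S^{-1}$ is bounded on $\mathcal E$.

*Step 3: inversion.* Let $\nu(A)=E[\chi_\varepsilon1_A(F)]$. The geometric mean of the bounds in Steps 1 and 2, with $p$ large, gives

$$|\hat\nu(t)-\hat\nu_n(t)|\le C\varepsilon^{(n+1)/2}(1+|t|)^{-m_0-1}.$$

So $\nu$ and $\nu_n$ have densities that differ uniformly by $O(\varepsilon^{(n+1)/2})$. On the ball of radius $1/\varepsilon$, the variation of $\nu-\nu_n$ is therefore $O(\varepsilon^{(n+1)/2-m_0})$. Outside this ball it is $O(\varepsilon^{k+1})$, because $\nu$ and $|\nu_n|$ have bounded moments of every order. Take $n=2(k+m_0+1)$.

Finally, $\nu_n-\nu_k$ has variation $O(\varepsilon^{k+1})$, and $\nu$ differs from the law of $F(Z,M)$ by at most the probability of a rare event. □

PROOF OF THEOREM 3.2. With all $p_r=0$, the two choices of $S$ give (3.1) and (3.2).

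For (3.3), take $S=I$ and define successively $p_r=-\mathcal I\nabla\pi_r^0$. By (3.13), $\pi_r=\overline{\pi_r^0}$ for $1\le r\le k$, and this does not depend on $z$. So $\nu_k$ is a constant multiple of $\mathcal N(0,I)$. Comparing total masses shows that the constant is $1+O(\varepsilon^{k+1})$. □

To obtain (3.4), let $m_0=1$ and let $f$ depend on $z$ only. Then $\mathcal Bf=(c/\sigma-\kappa_3/2)f-\kappa_3zf'/2$, so $q_1=(z-\partial)\mathcal I(c/\sigma-\kappa_3z^2/2)$. Now use $\mathcal Iz^2=(z^2+2)/3$ and $p_1=-\mathcal Iq_1'$.

The leading term of (3.1) gives the limit laws of [2] in total variation. For the present class of potentials, it also gives the extension to infinite range anticipated in [2, Remark 3.3.3]. Let $Y^{(\alpha)}$ be the field $Y$ in (3.8) with $u=W^{(\alpha)}$.

**COROLLARY 3.1.** *Assume* (A1)–(A3). *Let $P$ be a regular stationary Gibbs distribution for $\theta\in\Theta$, with invariant $\sigma$-field $\mathcal S$. The matrices*

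$$T_\infty=E[W_0W_0^t\mid\mathcal S],\qquad B_{\alpha\beta}=\sum_jE[W_j^{(\alpha)}\partial_jY_0^{(\beta)}\mid\mathcal S]$$

*are almost surely positive definite, and the law of $\sqrt N(\hat\theta-\theta)$ converges in total variation to the mixture of the laws $\mathcal N(0,T_\infty^{-1}BT_\infty^{-1})$. If $P$ is ergodic, then $B_{\alpha\beta}=\sum_jE[Y_j^{(\alpha)}Y_0^{(\beta)}]$.*

PROOF. By the mean ergodic theorem, $T\to T_\infty$ and $\Gamma(\theta)\to B$ in $L^1$. The boundary terms vanish by (3.6) and the van Hove property. The matrix $B$ is symmetric by Lemma 3.2(b). By Theorem 3.1, both limits are positive definite and $\hat\Sigma\to T_\infty^{-1}BT_\infty^{-1}$ in probability. Apply (3.1) with $k=0$ and $L=I$. The last formula is integration by parts at site $j$. □

### 3.4. *Proof of Theorem* 3.3

PROOF OF (a). Condition on $x(\Lambda^c)$ and take $\psi=L\theta$. By (2.5), $-\mathcal DH+\operatorname{div}\mathcal D=-N(\tilde\psi-\psi)$. Liouville's formula then gives

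$$w_x(t)=e^{H(x)-H(x^t)}\det(\partial x^t/\partial x).$$

For each $t$, the map $x\mapsto x^t$ is a diffeomorphism from $\{x\in\mathcal U:t\in I_x\}$ onto $\{y\in\mathcal U:-t\in I_y\}$. Changing variables, we obtain for measurable $g\ge0$

$$E\Big[1_{\mathcal U}\int_{I_x}g(x,t)w_x(t)\,dt\Big]=E\Big[1_{\mathcal U}\int_{I_x}g(x^t,-t)\,dt\Big].\tag{3.16}$$

The function $\tau=-LU/(N|L|^2)$ satisfies $\tau(x^t)=\tau(x)+t$ by (2.5). For $g=1\{|\tau(x)|\le K\}$, the right side of (3.16) is at most $2K$. Hence $\int w_x<\infty$ almost surely on $\mathcal U$.

Since $w_{x^t}(s)=w_x(t+s)/w_x(t)$, finiteness of $\int w_x$ is a property of the whole orbit. On such orbits put $\tilde w_x=w_x/\int w_x$. Then $\tilde w_{x^t}(0)=\tilde w_x(t)$, and $t\mapsto R(x^t)$ is the distribution function of $\tilde w_x$.

For measurable $h\ge0$, take $g(x,t)=h(R(x^t))\,\tilde w_x(0)$ in (3.16). The left side is $P(\mathcal U)\int_0^1h$, and the right side is $E[1_{\mathcal U}h(R(x))]$. So $R$ is uniform given $\mathcal U$. □

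PROOF OF (b). Choose $h_i=\sum_lw(l-i)\langle x_l\rangle^q$, with $w$ summable, that dominates $|W_i|$ and the fields whose averages are the entries of $M$ of order at most three. Outside a rare event, $\mathcal E$ holds and

$$N^{-1}\sum_{i\in\Lambda}h_i\le C,\qquad\max_{i\in\Lambda}h_i\le N^{1/8}.$$

Fix such an $x$. These two bounds persist, up to a factor $2^q$, when each spin in $\Lambda$ is moved by at most one.

At $x$ we have $T\ge\kappa I$ and $\mathcal D\tilde\psi=\sigma^2+O(1/N)$, with $\sigma$ bounded above and away from zero. So $x\in\mathcal U$ for large $N$. Follow the curve $x^t$ as long as no spin has moved by more than one, $T\ge\kappa I/2$, and $\mathcal D\tilde\psi\ge\sigma^2(x)/2$. During this time each spin has speed $O(N^{1/8})$. Also $\mathcal DT$ and $\mathcal D^2\tilde\psi$ are bounded, being polynomials in $T^{-1}$ and in entries of $M$ of order at most three. For large $N$, none of the three constraints can therefore become active while $|t|\le N^{-1/4}$. The curve exists in $\mathcal U$ on that interval.

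Write $z=Z(\psi)$, substitute $t=\varepsilon s/\sigma(x)$, and put $v(s)=w_x(t)$ and $s_0=N^{1/8}$. Taylor's formula gives

$$\log v(s)=-zs-s^2/2+O\big(\varepsilon(|s|+|s|^3)\big),\qquad|s|\le s_0,$$

and the error term tends to zero uniformly. Since $|z|\le N^{1/10}$, we have $\log v(\pm s_0)\le-s_0^2/4$. By concavity, $\log v(s)\le-|s|s_0/4$ on the rest of the orbit, which thus contributes $O(e^{-s_0^2/4})$ to the integral.

On each half-line, $e^{-zs-s^2/2}$ has integral at least a constant times $(1+|z|)^{-1}$. After normalization, its third absolute moment is $O((1+|z|)^3)$. It follows that

$$\int_{s<0}v=\frac{\Psi(z)}{\varphi(z)}(1+e_-),\qquad\int_{s>0}v=\frac{1-\Psi(z)}{\varphi(z)}(1+e_+),\qquad e_\pm=O\big(\varepsilon(1+|z|)^3\big).$$

Let $\ell=\log(\Psi/(1-\Psi))$. Then

$$|\ell(Z^*(\psi))-\ell(z)|\le C\varepsilon(1+|z|)^3=o(1).$$

The derivative $\ell'(y)$ is at least a positive constant times $1+|y|$. This gives first $|Z^*(\psi)-z|\le1$, and then (3.5). □

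PROOF OF (c). At the true parameter, $|Z|>N^{1/10}$ is rare. For large $N$, the maps $y\mapsto y\pm C\varepsilon(1+y^2)$ are increasing on $|y|\le N^{1/10}$. By (a) and (b), $P(Z>z)$ lies between the two numbers

$$1-\Psi\big(z\pm C\varepsilon(1+z^2)\big),$$

up to an error $O(\exp(-N^{\eta_0}))$ with $\eta_0>0$. Each of these numbers equals $(1-\Psi(z))(1+O(\varepsilon(1+z^3)))$. The additive error is absorbed for $z\le N^\eta$ if $\eta<\min(\eta_0/2,1/10)$. The argument for $-Z$ is the same. □

## 4. An example with slow convergence

The terms of (3.1) involve the empirical covariance $\hat\Sigma$. We show that it cannot be replaced by its limit, even for an ergodic nearest-neighbor model.

On $\mathbb Z^3$ take the formal energies

$$U^{(1)}=\sum_ix_i^4-\beta\sum_{\{i,j\}}x_ix_j,\qquad U^{(2)}=\sum_ix_i,$$

where $\{i,j\}$ runs over nearest neighbors in the same horizontal plane. Conditions (A1)–(A3) hold with $\Theta=\{\theta_1>0\}$. Let $\theta=(1,0)$.

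For large $\beta$, the planar model has a regular stationary Gibbs distribution $\nu$ with mean spin $m_*>0$. This goes back to [10]; see [12, Section 1.3 and Proposition 2.2]. Fix such a $\beta$, and let $\Lambda=\{1,\dots,n\}^3$.

**THEOREM 4.1.** *For every positive sequence $r_n\to0$, this model has a regular ergodic Gibbs distribution with parameter $\theta$ such that, for $t=(1,1)$ and all large $n$,*

$$\big|Ee^{\mathbf it\cdot\sqrt N(\hat\theta-\theta)}-e^{-t\cdot\Sigma t/2}\big|\ge r_n,$$

*where $\Sigma$ is the limiting covariance in* (1.1).

PROOF. Put $\rho(k)=\sum_{j\ge1}2^{-j}(1-|k|/n_j)_+$. This is a correlation function that decreases to zero. If the integers $n_j$ grow fast enough, then $\rho(n)/(r_n+n^{-1/2})\to\infty$. Let $(s_k)$ be the signs of a centered stationary Gaussian sequence with correlation $\rho$. This sequence is symmetric and ergodic, and $Es_0s_k=(2/\pi)\arcsin\rho(k)$. So $\bar s=n^{-1}\sum_{k=1}^ns_k$ satisfies

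$$E\bar s^2\ge(2/\pi)\rho(n).\tag{4.1}$$

In the $k$th plane place $s_ky^{(k)}$, where the $y^{(k)}$ are independent of each other and of $s$, with law $\nu$. Given $s$, the resulting field is Gibbs and regular, with constants independent of $s$. Its unconditional law has the same properties and is stationary. It is ergodic under the vertical shift, being a factor of the product of an ergodic sequence and an iid sequence.

Given $s$, the matrices $T$ and $\Gamma(\theta)$ are averages of $n$ independent contributions with bounded variance. They are therefore within $O(n^{-1/2})$ of their conditional means in $L^2$. Their diagonal entries are even in each plane, so the means of these entries are constants up to $O(1/n)$. Since $W_j^{(1)}=\partial_jH$, integration by parts gives $E[T_{12}\mid s]=0$ and

$$E[\Gamma(\theta)_{12}\mid s]=\frac1N\sum_{j\in\Lambda}E\big[\partial_jH\,(12x_j^2-\beta d_j)\mid s\big]=24m_*\bar s,$$

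where $d_j$ counts the horizontal neighbors of $j$ in $\Lambda$. The entry $\Gamma(\theta)_{21}$ has the same conditional mean, by the identity used for Lemma 3.2(b).

With Theorem 3.1, it follows that for some constant $a\ne0$

$$E\big[1_{\mathcal E}\,|t\cdot\hat\Sigma t/2-t\cdot\Sigma t/2-a\bar s|\big]=O(n^{-1/2}).$$

By (3.1) with $k=0$, and the symmetry of $s$,

$$Ee^{\mathbf it\cdot\sqrt N(\hat\theta-\theta)}=e^{-t\cdot\Sigma t/2}\,E\cosh(a\bar s)+O(n^{-1/2}).$$

Since $\cosh y\ge1+y^2/2$, the theorem follows from (4.1). □

All of these distributions satisfy (2.2) with the same constants. Theorems 3.2 and 3.3 therefore hold for them with bounds that do not depend on the sequence $r_n$.
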